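\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\seeproof}[1]{\noindent\textbf{Proof.} See Appendix \ref{#1}.\medskip}

\title{Uniform Root-$n$ Inference for Spatial Autoregression\\ with Unknown Weights under Minimal Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Lee2026} obtains root-$n$ inference for a spatial autoregression (SAR) whose row-normalized weights are an unknown function of $d_R$ possibly endogenous pair characteristics. That result keeps the autoregressive coefficient $\rho_0$ away from zero, and its H\"older benchmark requires smoothness $\alpha>d_R/2$. This paper removes the first restriction and halves the second. I construct an estimator that is asymptotically linear and root-$n$ normal uniformly over the stable range of $\rho_0$. The range includes $\rho_0=0$ and sequences approaching it, where the weighting function cannot be learned. Under conditions on the design, which I verify for a primitive class with an arbitrary local support, it suffices that $\alpha>d_R/4$. A nonparametric control function and spatially dependent errors are allowed. The construction embeds the model in a linear varying-coefficient equation, approximates the coefficients on a sparse grid, and solves the resulting moment equations on independent spatial batches. The smoothness threshold is sharp: for $\alpha<d_R/4$, there is a design in the primitive class for which no estimator of $\rho_0$ converges uniformly faster than $n^{-4\alpha/(4\alpha+d_R)}$.

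\medskip
\noindent\textbf{Keywords:} Spatial autoregression; unknown spatial weights; uniform inference; weak identification; control function; sparse grids; minimax lower bound.

\medskip
\noindent\textbf{JEL Codes:} C12, C14, C21, C26.
\end{abstract}

\section{Introduction}

In a spatial autoregressive (SAR) model, each outcome depends on a weighted average of neighboring outcomes. The weights are seldom known, and they may depend on endogenous characteristics. \citet{Lee2026} addresses both problems. The weights are generated by an unknown function $g_0$ of $d_R$ pair characteristics, endogeneity is absorbed by a control function, and an orthogonal score removes the first-order effect of learning these functions. Theorem 1 of that paper gives root-$n$ asymptotic normality for the SAR coefficients $\theta_0=(\rho_0,\beta_0')'$.

That theorem expands the score around an accurate estimate of $g_0$, which leads to two restrictions. The first is $|\rho_0|\ge\underline\rho>0$, because the data say little about $g_0$ when $\rho_0$ is small. The resulting intervals are therefore not justified for deciding whether spatial interaction exists. \citet{Lee2026} states this limitation and leaves inference near zero open. The second restriction is a learning rate faster than $n^{-1/4}$, which over a H\"older ball requires smoothness $\alpha>d_R/2$.

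This paper shows that neither restriction is needed. For the same model, I construct an estimator whose Wald intervals have root-$n$ length and uniformly correct asymptotic coverage, with no lower bound on $|\rho_0|$ and with $\alpha>d_R/4$.

I do not estimate $g_0$. Instead, I give each neighbor's outcome its own coefficient, which is a function of the characteristics of the whole neighborhood. The equation is linear in these coefficients, and they sum to $\rho_0$. Nothing degenerates at $\rho_0=0$. The apparent cost is dimension, since a neighborhood has many more than $d_R$ characteristics. I show that a sparse-grid sieve removes this cost: it approximates the row-normalized weights at essentially the $d_R$-dimensional rate.

To reach $\alpha>d_R/4$, the sieve must have almost $n$ terms, and these terms are endogenous regressors. I solve the moment equations and the Riesz equations by gradient iterations that use new spatial batches at every step. Each resulting error consists of an approximation error and noise that is spread evenly over all directions. The inner product of two independent errors of this kind is negligible at the root-$n$ scale, although each error may converge very slowly.

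There are three main results. Theorem \ref{thm:main} gives asymptotic linearity, normality, and consistent variance estimation, uniformly in $\rho_0$. Proposition \ref{prop:primitive} verifies its identification and design conditions for a class with an arbitrary local support. Theorem \ref{thm:lower} shows that root-$n$ estimation over this class is impossible when $\alpha<d_R/4$.

Theorem \ref{thm:main} also needs no assumed rate for a learner of $g_0$, of the control function, or of the Riesz representer, and no learner-stability or leakage condition. Its regularity conditions are not nested with those of \citet{Lee2026}, however. I use bounded and continuously distributed design variables that are local functions of absolutely regular innovations, a conditional rank condition, and a uniform first-stage rate somewhat faster than $n^{-1/4}$. The estimator is built to establish what is attainable asymptotically, and I make no claim about efficiency or finite-sample performance.

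Section \ref{sec:lit} reviews earlier work. Section \ref{sec:theory} presents the model and the estimator, Section \ref{sec:asy} states the results, and Section \ref{sec:con} concludes. The Appendix contains the proofs.

\subsection{Related Literature}\label{sec:lit}

\paragraph{Unknown and endogenous weights.}
The closest work is \citet{Lee2026}. From it I take the model, the use of a Riesz correction for the stacked moments, and the use of spatial buffers. The control-function treatment of endogenous weights goes back to \citet{QuLee2015}. \citet{Pinkse2002}, \citet{Sun2016}, and \citet{Gupta2026} estimate unknown functions of exogenous distances by series methods. The last paper treats panels and requires a sieve approximation error below the parametric rate. \citet{NiuXu2026} allow endogenous weights within a parametric kernel family and provide a test for mean spillovers. \citet{JungLiu2024} and \citet{BootJuodis2026} test for peer effects in panels without specifying the network. My objective is an interval for $\rho_0$ from one cross section, with nonparametric weights, that is valid at every stable value.

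\paragraph{Weak identification and low smoothness.}
A nuisance parameter that disappears when a coefficient is zero usually leads to nonstandard limits \citep{Davies1977,AndrewsCheng2012}. \citet{Bennett2022} study well-identified functionals of weakly identified functions, and the linear embedding used here is in that spirit. The quarter-dimension threshold is familiar for quadratic and doubly robust functionals with independent data \citep{BickelRitov1988,Robins2008,Robins2009}. It has been approached through higher-order influence functions \citep{Liu2017} and through undersmoothed nuisance estimates fitted on separate samples \citep{NeweyRobins2018,McClean2024}. See \citet{ChernozhukovShi2026} for a recent second-order correction. I borrow the separate-sample idea, and my lower bound follows the mixture method of this literature. Inverting a moment matrix by a polynomial in independent sample matrices appears in \citet{Agarwal2017} and \citet{KongValiant2018}. Sparse grids are surveyed by \citet{BungartzGriebel2004}. The new difficulty is that the nuisance enters nonlinearly, multiplies simultaneous outcomes, and may be unidentified.

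\paragraph{Sample splitting under spatial dependence.}
Debiased machine learning \citep{Chernozhukov2018} relies on independence between training and evaluation data. Autoregressive outcomes are typically near-epoch dependent \citep{JenishPrucha2012} but need not be mixing \citep{Andrews1984}. \citet{Lee2026} and \citet{CaoLeung2025} control dependence between the fitted nuisance and the evaluation data through stability of the learner. I instead add a vanishing amount of noise to the outcomes, which makes buffered blocks nearly independent in total variation.

\section{Theoretical Framework}\label{sec:theory}

This section states the model, rewrites it as a linear equation, and constructs the sieve and the estimator.

\paragraph{Notation.}
A prime denotes transposition. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|f\|_\infty$ is the supremum norm of a function. The letters $c$ and $C$ denote positive constants, and $L$ denotes a factor of the form $C\log^Cn$. All three may change from line to line and depend only on the constants in the assumptions. Dimensions of observed vectors are fixed, and all statements are for sufficiently large $n$.

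\subsection{SAR Model with Endogenous Weights}

Units $i=1,\ldots,n$ occupy fixed sites in a Euclidean space, with distances $d^*_{ij}$. Each has a known, nonempty set $\mathcal N_i$ of candidate neighbors, with $i\notin\mathcal N_i$. The model is
\begin{equation}\label{eq:model}
Y_i=\rho_0\sum_{j\in\mathcal N_i}w_{ij}Y_j+X_i'\beta_0+h_0(C_i(m_0))+\xi_i,
\qquad
w_{ij}=\frac{\exp g_0(R_{ij})}{\sum_{k\in\mathcal N_i}\exp g_0(R_{ik})}.
\end{equation}
Here $X_i\in\mathbb R^p$, and $W=[w_{ij}]$ is zero off the support. The observed pair characteristics $R_{ij}\in\mathbb R^{d_R}$ may depend on endogenous variables $Z_i,Z_j\in\mathbb R^{d_Z}$. With $V_i=(Q_i',X_i')'\in\mathbb R^{d_V}$, the first stage and the control index are
\[
Z_i=m_0(V_i)+U_i,\qquad E[U_i\mid V_i]=0,\qquad
C_i(m)=\sum_jK_{ij}U_j(m)\in\mathbb R^{d_C},
\]
where $U_j(m)=Z_j-m(V_j)$ and the matrices $K_{ij}$ are known. Thus $C_i(m)$ can stack the own residual and local residual summaries. Any smooth transformation of these is absorbed in $h_0$. The functions $g_0$, $h_0$, and $m_0$ are unknown.

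I call $V_i$, $Z_i$, and $(R_{ij})_{j\in\mathcal N_i}$ the design variables of unit $i$. The design variables of all units generate the $\sigma$-field $\mathcal D$.

\subsection{A Linear Representation}\label{sec:linear}

Let $\mathcal I$ be a nonrandom set of units with a common number $d$ of neighbors, listed as $j_1,\ldots,j_d$. For $i\in\mathcal I$, let $\zeta_i^R$ be a vector of local design variables that contains each of $R_{ij_1},\ldots,R_{ij_d}$ as a subvector, in positions that do not depend on $i$. Shared coordinates are listed once, and coordinates that are constant on $\mathcal I$ may be omitted. Set
\[
\zeta_i(m)=(\zeta_i^{R\prime},C_i(m)')'\in\mathbb R^{d_\zeta},\qquad
b_i=(Y_{j_1},\ldots,Y_{j_d},X_i',1)',
\]
and write $\zeta_{i0}=\zeta_i(m_0)$ and $C_{i0}=C_i(m_0)$. Equation \eqref{eq:model} becomes
\begin{equation}\label{eq:vc}
Y_i=b_i'\vartheta_0(\zeta_{i0})+\xi_i,\qquad
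\vartheta_0(\zeta_{i0})=(\rho_0w_{ij_1},\ldots,\rho_0w_{ij_d},\beta_0',h_0(C_{i0}))'.
\end{equation}
Let $\Upsilon'$ be the matrix that sums the first $d$ entries of a vector and selects the next $p$. Row normalization gives
\[
\theta_0=\Upsilon'\vartheta_0(z)\qquad\text{for every }z.
\]
It is therefore enough to use \eqref{eq:vc} on one known box $\mathcal Z\subset\mathbb R^{d_\zeta}$. I take $\mathcal Z=[0,1]^{d_\zeta}$, since any other box is handled by shifting and rescaling coordinates. The instruments $H_i$ are functions of local design variables. The leading choice is $H_i=(X_{j_1}',\ldots,X_{j_d}',X_i',1)'$.

Only the equations of units in $\mathcal I$ enter the estimator. For other units, the proofs use only that the control terms are bounded and local. On $\mathcal I$ one may therefore replace $C_i(m)$ by a longer linear index of which it is a fixed linear function, and redefine $h_0$ accordingly.

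\subsection{Sparse-Grid Approximation}

A vector $\mathbf l$ of $d_\zeta$ nonnegative integers defines the grid that cuts side $k$ of $\mathcal Z$ into $2^{l_k}$ equal intervals. Consider the functions that are polynomials of degree at most $q$ in each coordinate on every cell of such a grid. Let $\mathcal P(\ell,q)$ be their linear span over all grids with $\sum_kl_k\le\ell$. Passing to common refinements shows that
\begin{equation}\label{eq:graded}
\mathcal P(\ell_1,q_1)\cdot\mathcal P(\ell_2,q_2)\subset\mathcal P(\ell_1+\ell_2,q_1+q_2).
\end{equation}

\begin{definition}[Approximation class]
A scalar- or matrix-valued function $f$ on $\mathcal Z$ belongs to $\mathcal S^t$ with constant $C$ if $\|f\|_\infty\le C$ and, for every integer $\ell\ge0$, $f$ is uniformly within $C2^{-t\ell}$ of a function with entries in $\mathcal P(\ell,C(\ell+1))$.
\end{definition}

The class is closed under sums and averages. The next lemma shows that products and inverses cost an arbitrarily small part of the exponent.

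\begin{lemma}[Sparse-grid calculus]\label{lem:grid}
Let $0<t_1<t$. Measure matrices in either the spectral norm or the maximum absolute row-sum norm.
\begin{enumerate}
\item[(i)] An orthonormal basis $\mathsf p$ of $\mathcal P(\ell,q)$ satisfies $\|\mathsf p(z)\|^2\le(\ell+1)^{d_\zeta}(q+1)^{2d_\zeta}2^\ell$. The dimension obeys the same bound.
\item[(ii)] An $\alpha$-H\"older function of at most $k$ coordinates belongs to $\mathcal S^{\alpha/k}$.
\item[(iii)] If $f,\tilde f\in\mathcal S^t$, then $f\tilde f\in\mathcal S^{t_1}$.
\item[(iv)] If $f\in\mathcal S^t$ is square and $\|f\|_\infty\le r<1$, then $(I-f)^{-1}\in\mathcal S^{t_1}$.
\item[(v)] If $g_0$ is $\alpha$-H\"older and $h_0$ is $\alpha_h$-H\"older, then $\vartheta_0\in\mathcal S^s$ for every $s<\min\{\alpha/d_R,\alpha_h/d_C\}$.
\end{enumerate}
The resulting constants do not depend on the sizes of the matrices. In (v) they are uniform over H\"older balls and bounded sets of $\theta_0$.
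\end{lemma}
\seeproof{app:grid}

Part (v) explains why the linear representation is affordable. The weights depend on all of $\zeta_i^R$, yet their approximation exponent involves only $d_R$.

\subsection{Buffered Spatial Batches}

Add to each outcome an independent uniform variable on $[-1/n,1/n]$. The estimator uses these perturbed outcomes throughout.

Cut space into cubes of side $\log^3n$, and discard the units of $\mathcal I$ within distance $2\log^2n$ of a face. Averaging over translations shows that the cubes can be placed so that the discarded fraction is $O(1/\log n)$. Let $\mathcal I^\circ$ be the remaining set and $N=|\mathcal I^\circ|$. A \emph{tile} $\tau$ is the part of $\mathcal I^\circ$ in one cube. Its \emph{data} are the outcomes and design variables of all units within distance $\bar C$ of it, where $\bar C$ is the constant in Assumption \ref{ass:basic}.

Let $T=\lceil\log^3n\rceil$. Give the tiles independent random labels. Each label $l=1,\ldots,6T+2$ has probability $\pi_l=\log^{-4}n$, and label $0$ has the remaining probability $\pi_0\to1$. Batch $\mathcal I_l$ is the union of the tiles with label $l$. Write
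\[
\PP_lf=\frac1{N\pi_l}\sum_{i\in\mathcal I_l}f_i,\qquad
\PP f=\frac1N\sum_{i\in\mathcal I^\circ}f_i.
\]
Batch $0$ is used for evaluation and the others for training.

\subsection{The Estimator}

Set $J_n=n\exp(-\sqrt{\log n})$, $\ell_n=\lfloor\log_2J_n\rfloor$, $q_n=\lceil\log^2n\rceil$, and $\eta=1/\log n$. Let $\mathsf p$ and $\bar{\mathsf p}$ be orthonormal bases of $\mathcal P(\ell_n,q_n)$ and $\mathcal P(\ell_n+\lceil\log\log n\rceil,2q_n)$, extended by zero outside $\mathcal Z$. Let $\alpha_m$ be the smoothness of $m_0$. Let $\mathsf p_V$ be a cellwise orthonormal basis of the piecewise polynomials of degree $\lfloor\alpha_m\rfloor$ on cubes of side $2^{-\lfloor\ell_n/d_V\rfloor}$ in $[0,1]^{d_V}$. Define
\[
\Psi=I_{d+p+1}\otimes\mathsf p',\qquad
\bar\Psi=I_{\dim H}\otimes\bar{\mathsf p}',\qquad
\Psi_V=I_{d_Z}\otimes\mathsf p_V'.
\]
A vector $\gamma=(\gamma_1',\gamma_2')'$ represents the pair $(\vartheta,m)=(\Psi\gamma_1,\Psi_V\gamma_2)$. Define the matrix $e$ by $e'\gamma=\int_{\mathcal Z}\Upsilon'\Psi(z)\gamma_1\,dz$.

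Given a first-stage estimate $\widehat m$ and an estimate $\widehat\nabla$ of $\nabla h_0$, put $\widehat\zeta_i=\zeta_i(\widehat m)$, $\widehat C_i=C_i(\widehat m)$, $\chi_i=\mathbf 1\{\widehat\zeta_i\in\mathcal Z\}$, and $\widehat\kappa_{ij}=\chi_i\widehat\nabla(\widehat C_i)'K_{ij}$. Linearizing the control term around $\widehat m$ and stacking the two equations gives the responses, regressors, and instruments
\[
y_i=\begin{pmatrix}\chi_iY_i-\sum_j\widehat\kappa_{ij}\widehat m(V_j)\\ Z_i\end{pmatrix},\qquad
B_i=\begin{pmatrix}b_i'\Psi(\widehat\zeta_i)&-\sum_j\widehat\kappa_{ij}\Psi_V(V_j)\\0&\Psi_V(V_i)\end{pmatrix},
\]
\[
F_i=\begin{pmatrix}H_i'\bar\Psi(\widehat\zeta_i)&0\\0&\Psi_V(V_i)\end{pmatrix}.
\]
Let $\widehat A_l=\PP_lF'B$, and let $\widehat D_l$ be $\widehat A_l$ with its upper right block set to zero. Consider the recursions
\begin{align}
\gamma^{(\nu)}&=\gamma^{(\nu-1)}+\eta\,\widehat D_l'\,\PP_{\bar l}F'(y-B\gamma^{(\nu-1)}),\label{eq:primal}\\
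u^{(\nu)}&=u^{(\nu-1)}+\eta\,(e-\widehat A_l'\widehat D_{\bar l}\,u^{(\nu-1)}),\label{eq:dual}
\end{align}
for $\nu=1,\ldots,T$. Both start at zero, and every step uses two training batches $l\ne\bar l$ that have not been used before. The estimator has five stages.

\begin{enumerate}
\item Compute $\widehat m$ from batch 1 by any regression method.
\item Run \eqref{eq:primal} with $\widehat\nabla=0$. Project the last entry of $\Psi\gamma_1^{(T)}$, in $L^2(\mathcal Z)$, on the piecewise polynomials of degree $\lfloor\alpha_h\rfloor$ in the control coordinates, using dyadic cubes with side of order $n^{-1/(4\alpha_h)}$. Call the result $\check h$. From now on, $\widehat\nabla$ is the cellwise gradient of $\check h$, with entries truncated to $[-\bar C,\bar C]$.
\item Run \eqref{eq:primal} again and set $\widehat\gamma=\gamma^{(T)}$.
\item Run \eqref{eq:dual} and set $\widehat v=\widehat D_lu^{(T)}$, where $l$ is the last training batch.
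\item With $\widehat\psi_i=\widehat v'F_i'(y_i-B_i\widehat\gamma)$, set
\[
\widehat\theta=e'\widehat\gamma+\PP_0\widehat\psi,\qquad
\widehat\Omega=\frac1{N\pi_0}\sum_{\tau\subset\mathcal I_0}
\Big(\sum_{i\in\tau}\widehat\psi_i\Big)\Big(\sum_{i\in\tau}\widehat\psi_i\Big)'.
\]
\end{enumerate}

The procedure does not use the smoothness $\alpha$ of $g_0$, and it involves no nonconvex optimization beyond whatever is chosen for stage 1.

\section{Asymptotics}\label{sec:asy}

I first state the conditions and two tools. I then give the uniform limit theorem, verify its design conditions in a primitive class, and show that the smoothness requirement cannot be lowered.

\subsection{Conditions}

Fix a constant $\bar C>1$. Let $\mathcal D_i$ be generated by the design variables of the units within distance $\bar C$ of $i$.

\begin{assumption}[Locality, exogeneity, and moments]\label{ass:basic}
Distinct sites are at distance at least one, and $|\mathcal I|\ge n/\bar C$. If $j\in\mathcal N_i$ or $K_{ij}\ne0$, then $d^*_{ij}\le\bar C$. The vectors $\zeta_i^R$ and $H_i$ are $\mathcal D_i$-measurable. The norms of $\beta_0$, $K_{ij}$, $Z_i$, and $H_i$ are at most $\bar C$. Each $V_i$ takes values in $[0,1]^{d_V}$ and has a density between $1/\bar C$ and $\bar C$ there. Finally,
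\[
|\rho_0|\le1-1/\bar C,\qquad E[\xi_i\mid\mathcal D_i]=0,\qquad E[\xi_i^4\mid\mathcal D]\le\bar C.
\]
\end{assumption}

There is no lower bound on $|\rho_0|$, and no restriction links $\rho_0$ to the number of neighbors.

\begin{assumption}[Spatial dependence]\label{ass:dep}
There is an innovation field indexed by the units with the following properties. For sets $\mathcal A,\mathcal B$ at distance at least $r$, the joint law of their innovations is within $\bar C(|\mathcal A||\mathcal B|)^{\bar C}\exp(-r/\bar C)$ in total variation of the product of the two marginal laws. The design variables of $i$ are functions of the innovations within distance $\bar C$. For every $r$, the error $\xi_i$ is within $\bar C\exp(-r/\bar C)$ in $L^2$ of its conditional expectation given the innovations within distance $r$.
\end{assumption}

The innovations are absolutely regular and the errors are near-epoch dependent on them. No mixing condition is placed on the outcomes.

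\begin{assumption}[Smoothness and first stage]\label{ass:smooth}
The functions $g_0$, $h_0$, and $m_0$ lie in H\"older balls of radius $\bar C$ with exponents $\alpha$, $\alpha_h$, and $\alpha_m$, where $\alpha_h\ge2$, $\alpha_h>d_C/2$, and $\alpha_m>d_V/2$. There is a nonrandom set $\mathcal M_n\ni m_0$ that contains $\widehat m$ with probability tending to one, uniformly over the laws considered, and
\[
\sup_{m\in\mathcal M_n}\|m-m_0\|_\infty\le\bar Cn^{-\mu}
\qquad\text{for some }\mu>\frac14\Big(1+\frac1{\alpha_h}\Big).
\]
\end{assumption}

This is the only assumed learning rate. It concerns the regression of $Z_i$ on $V_i$, which involves neither $g_0$ nor $\rho_0$.

\begin{assumption}[Conditional rank and design smoothness]\label{ass:design}
For $i\in\mathcal I$ and $m\in\mathcal M_n$, the law of $\zeta_i(m)$ restricted to $\mathcal Z$ has a density $f_{i,m}\le\bar C$. Define
\[
M_{i,m}(z)=f_{i,m}(z)\,E[H_ib_i'\mid\zeta_i(m)=z].
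\]
For every $z\in\mathcal Z$, the matrix $|\mathcal I|^{-1}\sum_{i\in\mathcal I}M_{i,m_0}(z)$ has full column rank, with smallest singular value at least $1/\bar C$. For some $t\in(0,1/4]$, each $M_{i,m_0}$ belongs to $\mathcal S^t$ with constant $\bar C$, and $\|M_{i,m}-M_{i,m_0}\|_\infty\le\bar Cn^{-t}$ for all $m\in\mathcal M_n$.
\end{assumption}

The rank condition asks that the instruments move each neighbor's outcome. A neighbor's own regressors do so through $\beta_0$, whether or not there is spatial interaction.

\subsection{Decoupling and Error Products}

\begin{lemma}[Decoupling of tiles]\label{lem:couple}
Under Assumptions \ref{ass:basic}--\ref{ass:smooth}, the joint law of the data of all tiles is within $C/n$ in total variation of the product of their marginal laws.
\end{lemma}
\seeproof{app:couple}

The lemma applies to every statistic computed from the tiles, so it takes the place of a stability condition on the learners.

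For a random vector $x$ and an integer $k\ge1$, define
\[
\|x\|_{(k)}^2=\sup\{E\|\Pi x\|^2:\ \Pi\text{ is a nonrandom orthogonal projection of rank at most }k\}.
\]
This is the sum of the $k$ largest eigenvalues of $E[xx']$. The map $\|\cdot\|_{(k)}$ is a norm, and $\|Gx\|_{(k)}\le\|G\|\,\|x\|_{(k)}$ for nonrandom $G$.

\begin{lemma}[Products of independent errors]\label{lem:product}
Let $x_1,x_2\in\mathbb R^J$ be independent, with $\|x_j\|_{(k)}^2\le k\sigma^2+a_j^2$ for all $k$. Then $E[x_jx_j']\preceq\sigma^2I+\Sigma_j$ for some $\Sigma_j\succeq0$ with $\tr\Sigma_j\le a_j^2$, and
\[
E(x_1'x_2)^2\le J\sigma^4+\sigma^2(a_1^2+a_2^2)+a_1^2a_2^2.
\]
\end{lemma}
\seeproof{app:product}

In the application, $\sigma^2$ is $1/n$ up to logarithms and $a_1,a_2$ are approximation errors. The sieve dimension can then be almost $n$, and the binding requirement is on the product $a_1a_2$.

\subsection{Uniform Asymptotic Normality}

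Let $M=\PP M_{\cdot,m_0}$ and $A_{22}=\PP E[\Psi_V(V_i)'\Psi_V(V_i)]$. Set $\Gamma_0=M(M'M)^{-1}\Upsilon$ on $\mathcal Z$ and $\Gamma_0=0$ elsewhere. Define
\[
\phi_i^*=\Gamma_0(\zeta_{i0})'H_i,\qquad
\Delta_i^*=E\Big[\sum_j\Psi_V(V_j)'K_{ij}'\nabla h_0(C_{i0})\phi_i^{*\prime}\Big],\qquad
\lambda_0=\Psi_VA_{22}^{-1}\PP\Delta^*.
\]
The oracle score and its variance are
\[
\psi_i=\phi_i^*\xi_i+\lambda_0(V_i)'U_i,\qquad
\Omega_n=\Var\Big(N^{-1/2}\sum_{i\in\mathcal I^\circ}\psi_i\Big).
\]
The second term of the score accounts for the estimated control index.

\begin{assumption}[Nondegeneracy]\label{ass:var}
$\Omega_n\succeq I/\bar C$.
\end{assumption}

Let $\mathbf P_n$ be a class of laws satisfying Assumptions \ref{ass:basic}--\ref{ass:var} with common constants.

\begin{theorem}[Uniform asymptotic linearity and normality]\label{thm:main}
Suppose that
\begin{equation}\label{eq:threshold}
\frac{\alpha}{d_R}+t>\frac12.
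\end{equation}
Then $N\asymp n$ and $\|\Omega_n\|\le C$. Along every sequence $P_n\in\mathbf P_n$,
\[
\sqrt N(\widehat\theta-\theta_0)=\frac1{\sqrt N}\sum_{i\in\mathcal I^\circ}\psi_i+o_p(1),\qquad
\widehat\Omega-\Omega_n\xrightarrow{p}0,
\]
and $\sqrt N\,\widehat\Omega^{-1/2}(\widehat\theta-\theta_0)$ converges in distribution to a standard normal vector. In particular, if $z_{\mathsf a}$ is the two-sided normal critical value at level $\mathsf a$, then
\[
\sup_{P\in\mathbf P_n}\Big|P\Big(|\widehat\rho-\rho_0|\le z_{\mathsf a}\sqrt{\widehat\Omega_{11}/N}\Big)-(1-\mathsf a)\Big|\to0.
\]
\end{theorem}
\seeproof{app:main}

The theorem covers $\rho_0=0$ and sequences $\rho_0\to0$ at any speed. The ordinary Wald test of $\rho_0=0$ therefore has correct asymptotic size. Its power tends to one whenever $\sqrt n|\rho_0|\to\infty$, uniformly over the weighting functions in the class.

With $t=1/4$, condition \eqref{eq:threshold} is $\alpha>d_R/4$. In the range $\alpha>d_R/2$ considered by \citet{Lee2026}, any $t>0$ suffices, so the Riesz representer can be very rough.

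\subsection{Primitive Verification}

Assumption \ref{ass:design} involves the outcomes, and hence $g_0$ and the spatial multiplier. The next result shows that it hides no further smoothness of $g_0$ and no lower bound on $|\rho_0|$. Here \emph{smooth} means that derivatives of each order have a fixed bound.

\begin{proposition}[A primitive class]\label{prop:primitive}
Suppose that the parts of Assumptions \ref{ass:basic}--\ref{ass:smooth} that do not concern $(\mathcal I,\zeta_i^R,H_i)$ hold with $\alpha>d_R/4$. Suppose also that:
\begin{enumerate}
\item[(i)] The vectors $(V_i,U_i)$ are i.i.d. Either $R_{ij}=Z_j$ or $R_{ij}=(Z_i',Z_j')'$. The index $C_i(m)$ consists of $U_i(m)$ and the average of $U_j(m)$ over $\mathcal N_i$, and $h_0$ is smooth.
\item[(ii)] $\|\beta_0\|\ge1/\bar C$, $E[\xi\mid\mathcal D]=0$, and $\Var(\xi\mid\mathcal D)\succeq I/\bar C$.
\item[(iii)] For a fixed box $\mathcal Z_1\subset\mathbb R^{2d_Z}$ and all $m\in\mathcal M_n$, the vector $(Z_i,U_i(m),X_i)$ has a density $f_m$ on $\mathcal Z_1\times[0,1]^p$. On this set $f_{m_0}$ is smooth, $f_{m_0}\ge1/\bar C$, and $|f_m-f_{m_0}|\le\bar Cn^{-1/4}$.
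\end{enumerate}
Then $\mathcal I$, $\zeta_i$, and $H_i$ can be chosen, using only the support and the constants, so that Assumptions \ref{ass:basic}--\ref{ass:var} hold with $t=1/4$ and a larger $\bar C$. Theorem \ref{thm:main} therefore applies.
\end{proposition}
\seeproof{app:primitive}

The support may be irregular, directed, and connected. The two forms of $R_{ij}$ correspond to the application and the simulation in \citet{Lee2026}. Condition (iii) concerns only the first stage. It says that the excluded shifters leave $X_i$ free to vary when $Z_i$ and $U_i$ are held fixed.

\subsection{Sharpness of the Smoothness Threshold}

Let $n$ be a multiple of three and place the units at consecutive integers. Group them into consecutive triples, and let the neighbors of a unit be the other two members of its triple. Define $\mathbf P_n^\triangle(\alpha)$ as the class of laws of \eqref{eq:model} with the following properties:
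\begin{enumerate}
\item The triples are i.i.d. All $X_i$, $Q_i$, and $U_i$ are independent and uniform on $[0,1]$, $[0,1]^{d_R}$, and $[-\frac12,\frac12]^{d_R}$, respectively. Also $Z_i=Q_i+U_i$, $R_{ij}=Z_j$, and $h_0=0$.
\item $|\rho_0|\le3/4$, $\beta_0\in[1/2,2]$, and $g_0$ lies in the unit $\alpha$-H\"older ball.
\item $E[\xi\mid\mathcal D]=0$, $\Var(\xi\mid\mathcal D)\succeq I/\bar C$, and $E[\xi_i^4\mid\mathcal D]\le\bar C$, for a sufficiently large fixed $\bar C$.
\end{enumerate}

\begin{theorem}[Lower bound]\label{thm:lower}
If $0<\alpha<d_R/4$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\rho}\ \sup_{P\in\mathbf P_n^\triangle(\alpha)}
P\big(|\widetilde\rho-\rho_0|\ge c\,n^{-4\alpha/(4\alpha+d_R)}\big)\ge\frac14,
\]
where the infimum is over all estimators, including randomized ones.
\end{theorem}
\seeproof{app:lower}

The exponent is below $1/2$. For $\alpha>d_R/4$, the same class satisfies Proposition \ref{prop:primitive}: take $\widehat m=m_0$, $\mathcal M_n=\{m_0\}$, and $\mathcal Z_1=[\frac14,\frac34]^{d_R}\times[-\frac14,\frac14]^{d_R}$, on which $f_{m_0}=1$. Uniform root-$n$ inference in this class is therefore possible above $d_R/4$ and impossible below it.

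The bound is a worst-case statement. It uses the error heteroskedasticity that the model permits, and it does not assert that every support is equally difficult.

\section{Conclusion}\label{sec:con}

Root-$n$ inference on SAR coefficients does not require the weighting function to be learned accurately, or even to be identified. Treating the products $\rho_0w_{ij}$ as varying coefficients removes the singularity at $\rho_0=0$. Sparse grids and independent batches then deliver uniformly valid Wald inference for $\alpha>d_R/4$, and this threshold cannot be lowered in general.

Several questions remain. I do not settle the boundary case $\alpha=d_R/4$ or the exact minimax rate below it. The density condition accommodates random distances and distances that are constant on $\mathcal I$, but not general nonrandom distances. The logarithmic factors in the construction are large, so a practical version would need to use the data more economically.

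\appendix
\section*{Appendix}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Lemma \ref{lem:grid}}\label{app:grid}

\noindent\textbf{Proof idea.}
Under multiplication, levels add and the sizes of the corresponding components multiply. For inverses, a coarse approximation is split off first, as in the proof of Wiener's lemma by \citet{Newman1975}.

\medskip
(i) In one dimension, let $\mathsf V_l$ be the piecewise polynomials of degree $q$ on $2^l$ equal intervals. Put $\mathsf W_0=\mathsf V_0$ and $\mathsf W_l=\mathsf V_l\ominus\mathsf V_{l-1}$. The Legendre basis shows that the sum of squares of an orthonormal basis of $\mathsf V_l$ is at most $2^l(q+1)^2$. The same then holds for its subspace $\mathsf W_l$. The space $\mathcal P(\ell,q)$ is the orthogonal sum of the spaces $\bigotimes_k\mathsf W_{l_k}$ with $\sum_kl_k\le\ell$, and there are at most $(\ell+1)^{d_\zeta}$ of them. This gives the pointwise bound. Integrating it bounds the dimension.

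(ii) Use Taylor polynomials on cubes of side $2^{-\lfloor\ell/k\rfloor}$ in the relevant coordinates.

(iii) Differences of successive approximants give $f=\sum_{l\ge0}f_l$, where $f_l$ has entries in $\mathcal P(l,C(l+1))$ and $\|f_l\|_\infty\le C2^{-tl}$. Expand $\tilde f$ in the same way. By \eqref{eq:graded}, the sum of $f_l\tilde f_k$ over $l+k\le\ell$ has entries in $\mathcal P(\ell,C(\ell+1))$. The other terms have total norm at most
\[
2^{-t_1\ell}\sum_{l,k}2^{t_1(l+k)}\|f_l\|_\infty\|\tilde f_k\|_\infty\le C2^{-t_1\ell}.
\]

(iv) Choose a constant $l_0$ so large that $f_*=\sum_{l\le l_0}f_l$ satisfies
\[
\|f_*\|_\infty+\sum_{l>l_0}2^{t_1l}\|f_l\|_\infty\le r_1:=(1+r)/2.
\]
Expand $(I-f)^{-1}=\sum_kf^k$ into ordered products of the factors $f_*$ and $f_l$, $l>l_0$. Let the weight $w$ of a product be the sum of the indices of its factors $f_l$. All copies of $f_*$ are piecewise polynomial on the single grid $(l_0,\ldots,l_0)$. A product of length $k$ and weight $w$ therefore has entries in $\mathcal P(d_\zeta l_0+w,C(w+k))$. Moreover, the norms of the products of length $k$, each multiplied by $2^{t_1w}$, sum to at most $r_1^k$.

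Choose $C_1$ with $r_1^{C_1}\le2^{-t_1}$, and keep the products with $w\le\ell-d_\zeta l_0$ and $k\le C_1\ell$. Their sum has entries in $\mathcal P(\ell,C(\ell+1))$. The discarded products have total norm at most $\{2^{-t_1(\ell-d_\zeta l_0)}+2^{-t_1\ell}\}/(1-r_1)$.

(v) Each $\exp g_0(R_{ij})$ is an $\alpha$-H\"older function of at most $d_R$ coordinates, so it lies in $\mathcal S^{\alpha/d_R}$. The denominator $f$ in \eqref{eq:model} lies in the same class and satisfies $c\le f\le C$. Apply (iv) to $1-f/C$ and then apply (iii). The last entry of $\vartheta_0$ is covered by (ii). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:couple}}\label{app:couple}

\noindent\textbf{Proof idea.}
Each outcome is very close to a function of nearby innovations. The added noise converts this closeness into closeness in total variation.

\medskip
Let $\mathcal G_\tau$ be generated by the innovations within distance $\log^2n$ of tile $\tau$. Before perturbation, $Y=\sum_k\rho_0^kW^k\mathsf v$ with $\mathsf v_i=X_i'\beta_0+h_0(C_{i0})+\xi_i$. For an outcome $Y_j$ in the data of $\tau$, truncate this series after $\lfloor\log^2n/(4\bar C)\rfloor$ terms. Then replace each error by its conditional expectation given the innovations within distance $\frac12\log^2n$. The result $Y_j^\dagger$ is $\mathcal G_\tau$-measurable. Since $W$ is row stochastic,
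\[
E|Y_j-Y_j^\dagger|\le Cn\exp(-c\log^2n).
\]

Conditionally on all variables except the added noise, replacing $Y$ by $Y^\dagger$ changes the law of the perturbed outcomes by at most $n\sum_j|Y_j-Y_j^\dagger|$ in total variation. The replacement thus changes the joint law of the tile data, and also the product of their marginal laws, by at most $n^C\exp(-c\log^2n)$.

After the replacement, different tiles use disjoint noise variables and sets of innovations at distance at least $2\log^2n$. Separate the tiles one at a time using Assumption \ref{ass:dep}. The total cost is again at most $n^C\exp(-c\log^2n)$. The triangle inequality completes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:product}}\label{app:product}

\noindent\textbf{Proof idea.}
Separate the part of each second-moment matrix that exceeds $\sigma^2I$.

\medskip
Let $\Sigma_j$ be the positive part of $E[x_jx_j']-\sigma^2I$. If its rank is $k\ge1$, then $\tr\Sigma_j=\|x_j\|_{(k)}^2-k\sigma^2\le a_j^2$. By independence,
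\[
E(x_1'x_2)^2=\tr(E[x_1x_1']E[x_2x_2'])\le\tr\{(\sigma^2I+\Sigma_1)(\sigma^2I+\Sigma_2)\}.
\]
Expand the product and use $\tr(\Sigma_1\Sigma_2)\le\tr\Sigma_1\tr\Sigma_2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent\textbf{Proof idea.}
In every norm $\|\cdot\|_{(k)}$, a sample moment matrix acts on an independent vector almost as its mean does. Both recursions therefore contract in all these norms at once. Their errors satisfy the hypothesis of Lemma \ref{lem:product}, which removes the remainder terms of the debiased estimator.

\paragraph{Conventions.}
Fix a sequence $P_n\in\mathbf P_n$. The perturbed outcomes satisfy \eqref{eq:model} with each $\xi_i$ changed by at most $2/n$. This preserves $M_{i,m}$ and the conditional moment conditions, and it changes $N^{-1/2}\sum_i\psi_i$ by $O(n^{-1/2})$. I keep the symbol $\xi_i$ for the new error, which is a function of the data of its tile. By Lemma \ref{lem:couple}, I may treat the tiles as independent, with their true marginal laws.

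The estimator and the score are linear in $\Upsilon$. I therefore replace $\Upsilon$ by $\iota=\Upsilon x_n$ for an arbitrary sequence of unit vectors $x_n$. The target and the score become scalars, and $e$, $u$, and $v$ become vectors.

By \eqref{eq:threshold}, I can choose $s<\min\{\alpha/d_R,1/2\}$ and $0<t_1<t$ with $s+t_1>1/2$. Then $s>1/4$. Put
\[
a_1=n^{-s},\qquad a_2=n^{-t_1},\qquad\text{so that }a_1a_2\le n^{-1/2-c}.
\]
Note that $LJ_n/n\to0$ for every logarithmic factor $L$.

Expectations are conditional on the labels and on the batches that produced the functions $\widehat m$ and $\widehat\nabla$ currently in use. I restrict these conditioning variables to finitely many events of probability tending to one, beginning with $\widehat m\in\mathcal M_n$. Write $x\lhd a$ if
\[
\|x\|_{(k)}^2\le L(k/n+a^2)\qquad\text{for all }k\ge1.
\]

\paragraph{Step 1: Batch means.}
Theorem 1.6 of \citet{Tropp2012} implies the following. A sum of at most $n$ independent centered $k_1\times k_2$ matrices, each of norm at most $r$, has norm at least $x$ with probability at most $(k_1+k_2)\exp\{-x^2/(2nr^2+2rx/3)\}$.

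Let $G_i$ be nonrandom matrices of bounded norm with at most $n$ rows and columns. A tile has at most $L$ units. As a function of the labels, $\PP_lG-\PP G$ is therefore a sum of the kind just described, with $r=L/n$. With probability tending to one,
\begin{equation}\label{eq:labels}
\max_l\|\PP_lG-\PP G\|\le Ln^{-1/2}.
\end{equation}
The same holds for bounded elements of a Hilbert space, by Chebyshev's inequality and a union bound over the $O(\log^3n)$ labels. In particular, $\PP_l1\le2$.

Let $A_l=E\widehat A_l$ and $D_l=E\widehat D_l$. The upper left block of $A_l$ is $\int\bar\Psi'(\PP_lM_{\cdot,\widehat m})\Psi$. Put $A_{11}=\int\bar\Psi'M\Psi$. Orthonormality gives $\|\int\bar\Psi'G\Psi\|\le\|G\|_\infty$ for any matrix function $G$. Replace $\widehat m$ by $m_0$ using Assumption \ref{ass:design}, and then apply \eqref{eq:labels}. For all $l$,
\begin{equation}\label{eq:close}
\|A_{l,11}-A_{11}\|+\|A_{l,22}-A_{22}\|+\|\PP_lM_{\cdot,\widehat m}-M\|_{L^2(\mathcal Z)}\le Cn^{-t}.
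\end{equation}

The eigenvalues of $A_{22}$ lie in $[1/\bar C,\bar C]$. Because a vanishing fraction of $\mathcal I$ was discarded, $\sigma_{\min}(M(z))\ge\kappa:=1/(2\bar C)$. Choose an approximant $M^\circ$ of bounded level and degree with $\|M-M^\circ\|_\infty\le\kappa/4$. By \eqref{eq:graded}, the function $M^\circ\Psi x$ lies in the span of the columns of $\bar\Psi$. Hence
\begin{equation}\label{eq:infsup}
\|A_{11}x\|\ge\|M^\circ\Psi x\|_{L^2(\mathcal Z)}-\tfrac\kappa4\|x\|\ge\tfrac\kappa2\|x\|.
\end{equation}

\paragraph{Step 2: Sampling noise.}
Let $\omega_i=1+\|b_i\|+|\xi_i|$. The matrix $(I-\rho_0W)^{-1}$ is $\mathcal D$-measurable with absolute row sums at most $\bar C$. Minkowski's inequality gives $E[\omega_i^4\mid\mathcal D]\le C$.

Let $\Phi_i$ stack the block rows $(\Psi(\widehat\zeta_i),0)$ and $(0,\Psi_V(V_j))$, for $j=i$ and all $j$ with $K_{ij}\ne0$. Then $\|B_ix\|\le C\omega_i\|\Phi_ix\|$, and the block-diagonal part of $B_i$ obeys the same bound. Both $\Phi_i$ and $F_i$ are functions of the design. Lemma \ref{lem:grid}(i) and the density bounds give
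\begin{equation}\label{eq:envelope}
\|\Phi_i\|_F^2+\|F_i\|_F^2\le LJ_n,\qquad
E[\Phi_i'\Phi_i]\preceq CI,\qquad E[F_i'F_i]\preceq CI.
\end{equation}
Thus $\|A_l\|\le C$, and $\|E[F_i'f_i]\|\le C\|f_i\|_{L^2}$ for any $f_i$. All coefficient vectors have dimension at most $LJ_n$.

If each $f_i$ is a function of the data of its tile, independence across tiles gives
\begin{equation}\label{eq:var}
E\|\PP_l(f-Ef)\|^2\le Ln^{-2}\sum_{i\in\mathcal I_l}E\|f_i\|^2.
\end{equation}
Let $\Pi$ be a projection of rank at most $k$. By \eqref{eq:envelope}, $E\|F_i\Pi\|_F^2\le Ck$, and likewise for $\Phi_i$. It follows from \eqref{eq:var} that
\begin{equation}\label{eq:additive}
\begin{aligned}
\PP_l(F'f-E[F'f])&\lhd0\quad\text{if }\|f_i\|\le C\omega_i,\\
\PP_l(B'f-E[B'f])&\lhd0\quad\text{if }\|f_i\|\le C.
\end{aligned}
\end{equation}

Next let $x$ be independent of batch $l$. For $i\in\mathcal I_l$,
\[
E\|\Pi F_i'B_ix\|^2\le C\tr(\Theta_iE[xx']),\qquad
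\Theta_i=E\big[\|F_i\Pi\|_F^2\,\Phi_i'\Phi_i\big].
\]
By \eqref{eq:envelope}, $0\preceq\Theta_i\preceq LJ_nI$ and $\tr\Theta_i\le LJ_nk$. Evaluating the trace in an eigenbasis of $E[xx']$ gives $\tr(\Theta_iE[xx'])\le LJ_n\|x\|_{(k)}^2$. Applying \eqref{eq:var} conditionally on $x$ yields
\begin{equation}\label{eq:mult}
\|(\widehat A_l-A_l)x\|_{(k)}\le L(J_n/n)^{1/2}\|x\|_{(k)}=o(1)\|x\|_{(k)},
\end{equation}
uniformly in $k$ and $l$. The same proof applies to $\widehat D_l$. Exchanging $F_i$ and $\Phi_i$ gives the bound for both transposes. In particular, each of these four sample matrices preserves the relation $x\lhd a$ when applied to an independent vector.

\paragraph{Step 3: Contraction.}
Subtract a nonrandom vector of bounded norm from the iterates of \eqref{eq:primal} or \eqref{eq:dual}. The difference satisfies
\[
x^{(\nu)}=(I-\eta\widehat G_\nu)x^{(\nu-1)}+\eta\varsigma^{(\nu)}.
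\]
Here $\widehat G_\nu$ is $\widehat D_l'\widehat A_{\bar l}$ or $\widehat A_l'\widehat D_{\bar l}$, and $\varsigma^{(\nu)}$ is the update direction evaluated at the subtracted vector. I claim that
\begin{equation}\label{eq:contract}
\varsigma^{(\nu)}\lhd a\text{ uniformly in }\nu\quad\Longrightarrow\quad x^{(T)}\lhd a.
\end{equation}

The mean $G_\nu=E\widehat G_\nu$ is bounded and block triangular. By \eqref{eq:close} and \eqref{eq:infsup}, the symmetric parts of its diagonal blocks are at least $cI$. Conjugation by $\Lambda=\operatorname{diag}(I,c_1I)$ multiplies the off-diagonal block by $c_1$ or $1/c_1$. For each recursion I can thus fix a constant $c_1$ such that the symmetric part of $\Lambda G_\nu\Lambda^{-1}$ is at least $cI/2$ for all $\nu$. Since $\eta\to0$, it follows that $\|I-\eta\Lambda G_\nu\Lambda^{-1}\|\le1-c\eta$.

The vector $x^{(\nu-1)}$ and the two current batches are independent. Two applications of \eqref{eq:mult} give $\|(\widehat G_\nu-G_\nu)x^{(\nu-1)}\|_{(k)}\le o(1)\|x^{(\nu-1)}\|_{(k)}$. Therefore
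\[
\|\Lambda x^{(\nu)}\|_{(k)}\le(1-c\eta)\|\Lambda x^{(\nu-1)}\|_{(k)}+C\eta\|\varsigma^{(\nu)}\|_{(k)}.
\]
Summing the geometric series proves \eqref{eq:contract}, because $(1-c\eta)^T\le\exp(-c\log^2n)$.

\paragraph{Step 4: The coefficient estimates.}
We have $2^{\ell_n}=n^{1-o(1)}$. Apply Lemma \ref{lem:grid}(v) with an exponent slightly above $s$, and Taylor approximation to $m_0$. This gives $\gamma^\circ$ such that $\vartheta^\circ=\Psi\gamma_1^\circ$ and $m^\circ=\Psi_V\gamma_2^\circ$ satisfy
\[
\|\vartheta^\circ-\vartheta_0\|_\infty\le Ca_1,\qquad
\|m^\circ-m_0\|_\infty\le Cn^{-1/2-c}.
\]
By \eqref{eq:vc}, the residual $\epsilon_i=y_i-B_i\gamma^\circ$ is
\begin{equation}\label{eq:resid}
\epsilon_i=\begin{pmatrix}\chi_i\{\xi_i+b_i'(\vartheta_0-\vartheta^\circ)(\widehat\zeta_i)\}+\varrho_i\\ U_i+(m_0-m^\circ)(V_i)\end{pmatrix},
\end{equation}
where $\varrho_i=\chi_i\{h_0(C_{i0})-h_0(\widehat C_i)\}-\sum_j\widehat\kappa_{ij}(\widehat m-m^\circ)(V_j)$. Since $C_{i0}-\widehat C_i=\sum_jK_{ij}(\widehat m-m_0)(V_j)$ and $2\mu>1/2$, Taylor's theorem and the density bound give
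\begin{equation}\label{eq:taylor}
\|\varrho_i\|_{L^2}\le Cn^{-\mu}\|\widehat\nabla-\nabla h_0\|_{L^2(\mathcal Z)}+Cn^{-1/2-c}.
\end{equation}

Also $\|\epsilon_i\|\le C\omega_i$, and the terms $\chi_i\xi_i$ and $U_i$ contribute nothing to $E[F_i'\epsilon_i]$. With $a=a_1+\max_i\|\varrho_i\|_{L^2}$, Step 2 gives $\PP_lF'\epsilon\lhd a$. The update direction at $\gamma^\circ$ is $\widehat D_l'\PP_{\bar l}F'\epsilon$. By \eqref{eq:mult} and \eqref{eq:contract}, $\gamma^{(T)}-\gamma^\circ\lhd a$.

In stage 2, $\widehat\nabla=0$ and hence $a\le Cn^{-1/4}$. The map from $\gamma^{(T)}$ to $\check h$ is a linear contraction into $L^2(\mathcal Z)$. Its rank is at most $Cn^{d_C/(4\alpha_h)}\le Cn^{1/2}$. If $\bar h$ is the corresponding projection of $h_0$, then $E\|\check h-\bar h\|_{L^2(\mathcal Z)}^2\le Ln^{-1/2}$.

Differentiating a polynomial of fixed degree on a cube multiplies its $L^2$ norm by at most $C$ divided by the side length. Combining this fact with Taylor approximation also gives $\|\nabla\bar h-\nabla h_0\|_{L^2(\mathcal Z)}\le Cn^{-(\alpha_h-1)/(4\alpha_h)}$. Truncation does not increase the error. By Markov's inequality, with probability tending to one,
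\begin{equation}\label{eq:grad}
\|\widehat\nabla-\nabla h_0\|_{L^2(\mathcal Z)}\le Ln^{-1/4+1/(4\alpha_h)}.
\end{equation}

From now on I condition on stages 1 and 2. The condition on $\mu$ and \eqref{eq:taylor} give $\|\varrho_i\|_{L^2}\le Cn^{-1/2-c}$. Hence
\begin{equation}\label{eq:primalrate}
\delta:=\widehat\gamma-\gamma^\circ\lhd a_1,\qquad \PP_0F'\epsilon\lhd a_1.
\end{equation}

\paragraph{Step 5: The Riesz estimate.}
The eigenvalues of $M'M$ lie in $[c,C]$. Apply Lemma \ref{lem:grid}(iii), and apply part (iv) to $I-M'M/C$. Both $u^*=(M'M)^{-1}\iota$ and $\Gamma_0=Mu^*$ then lie in $\mathcal S^{t_2}$ for every $t_2<t$. Choose $u_1^\circ$ and $v_1^\circ$ with
\[
\|\Psi u_1^\circ-u^*\|_\infty+\|\bar\Psi v_1^\circ-\Gamma_0\|_\infty\le Ca_2.
\]
Let $e_1$ be the first block of $e$; the second block is zero. We have
\[
A_{11}u_1^\circ-v_1^\circ=\int\bar\Psi'(M\Psi u_1^\circ-\bar\Psi v_1^\circ),\qquad
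A_{11}'v_1^\circ-e_1=\int\Psi'(M'\bar\Psi v_1^\circ-\iota).
\]
Since $M'\Gamma_0=\iota$, Bessel's inequality bounds both norms by $Ca_2$.

Let $\phi_i=H_i'\bar\Psi(\widehat\zeta_i)v_1^\circ$, which is bounded. Let $\Delta_i=E[\phi_i\sum_j\Psi_V(V_j)'\widehat\kappa_{ij}']$, where the expectation uses the marginal law of the tile with $\widehat m$ and $\widehat\nabla$ held fixed. Then $\|\Delta_i\|\le C$ and $A_{l,12}'v_1^\circ=-\PP_l\Delta$.

Pool the labels used in stages 3--5 into one label $\bullet$, with average $\PP_\bullet$. Given the tiles, labels, and data used in stages 1 and 2, the other tiles have independent labels, and $\PP_l\Delta$ has mean $\PP_\bullet\Delta$ for each remaining $l$. The argument for \eqref{eq:labels} gives $\|\PP_l\Delta-\PP_\bullet\Delta\|\le Ln^{-1/2}$ for all these $l$, with probability tending to one. Set
\[
v_2^\circ=A_{22}^{-1}\PP_\bullet\Delta,\qquad u_2^\circ=A_{22}^{-1}v_2^\circ.
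\]

The functions $\Psi_Vv_2^\circ$ and $\Psi_Vu_2^\circ$ are bounded. Indeed, $A_{22}$ is block diagonal across cells. On a cell of volume $\mathsf w$, the corresponding block of $\Delta_i$ has norm at most $C\mathsf w^{1/2}$, whereas $\|\Psi_V\|\le C\mathsf w^{-1/2}$. The same argument bounds $\lambda_0$.

By \eqref{eq:close}, the stacked vectors $u^\circ$ and $v^\circ$ satisfy $\|D_lu^\circ-v^\circ\|+\|A_l'v^\circ-e\|\le Ca_2$. Then \eqref{eq:additive} gives
\[
\widehat D_lu^\circ-v^\circ\lhd a_2,\qquad e-\widehat A_l'v^\circ\lhd a_2.
\]
The update direction of \eqref{eq:dual} at $u^\circ$ is $(e-\widehat A_l'v^\circ)-\widehat A_l'(\widehat D_{\bar l}u^\circ-v^\circ)$. By \eqref{eq:mult} and \eqref{eq:contract}, $u^{(T)}-u^\circ\lhd a_2$. Two further applications of \eqref{eq:mult} give
\begin{equation}\label{eq:dualrate}
\widehat v-v^\circ\lhd a_2,\qquad e-\widehat A_0'\widehat v\lhd a_2.
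\end{equation}

\paragraph{Step 6: Expansion.}
Let $\psi_i^\circ=v^{\circ\prime}F_i'\epsilon_i$. The definition of $\widehat\theta$ gives the identity
\[
\widehat\theta-\theta_0=(e'\gamma^\circ-\theta_0)+\PP_0\psi^\circ
+(\widehat v-v^\circ)'\PP_0F'\epsilon+(e-\widehat A_0'\widehat v)'\delta.
\]
In each of the last two terms, the two factors use disjoint batches. By \eqref{eq:primalrate}, \eqref{eq:dualrate}, and Lemma \ref{lem:product}, each term has second moment at most
\[
L\{J_n/n^2+(a_1^2+a_2^2)/n+a_1^2a_2^2\}=o(1/n).
\]

Next, $e'\gamma^\circ-\theta_0=\int\iota'(\vartheta^\circ-\vartheta_0)$. By \eqref{eq:resid},
\[
e'\gamma^\circ-\theta_0+\PP_0E\psi^\circ
=\int\{(\PP_0M_{\cdot,\widehat m})'\bar\Psi v_1^\circ-\iota\}'(\vartheta_0-\vartheta^\circ)+O(n^{-1/2-c}).
\]
The integral is $O(a_1a_2)$ by \eqref{eq:close}. Therefore
\begin{equation}\label{eq:expansion}
\widehat\theta-\theta_0=\PP_0(\psi^\circ-E\psi^\circ)+o_p(n^{-1/2}).
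\end{equation}

\paragraph{Step 7: Reduction to the oracle score.}
Approximate $\Gamma_0$ at level $\ell=\lfloor\frac18\log_2n\rfloor$, with uniform error $O(n^{-c})$. On each dyadic cube of side $2^{-\ell}$, the approximant is a bounded polynomial of degree $O(\log n)$. A polynomial of degree $q$ on $[-1,1]$ has derivative at most $q^2$ times its supremum, by Markov's polynomial inequality. The approximant thus has Lipschitz constant $Ln^{1/8}$ on each cube.

Now $\|\widehat\zeta_i-\zeta_{i0}\|\le Cn^{-1/4}$, and both vectors have bounded densities on $\mathcal Z$. The probability that one lies in $\mathcal Z$ and the other is not in the same cube is at most $Cn^{-1/8}$. It follows that $\|\phi_i-\phi_i^*\|_{L^2}\le Cn^{-c}$. Together with \eqref{eq:grad}, this gives $\|\Delta_i-\Delta_i^*\|\le Cn^{-c}$. Applying \eqref{eq:labels} to $\Delta^*$ and the pooled label gives $\|\Psi_Vv_2^\circ-\lambda_0\|_{L^2}\le Cn^{-c}$. By \eqref{eq:resid},
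\begin{equation}\label{eq:oracle}
\max_i\|\psi_i^\circ-\psi_i\|_{L^2}\le Cn^{-c}.
\end{equation}
Since $E\psi_i=0$, equations \eqref{eq:var} and \eqref{eq:expansion} yield $\widehat\theta-\theta_0=\PP_0\psi+o_p(n^{-1/2})$.

\paragraph{Step 8: Normality and variance estimation.}
The functions $\Gamma_0$ and $\lambda_0$ are bounded, so $E\psi_i^4\le C$. Consider the unperturbed scores under the original law. In $\psi_i$ and $\psi_j$, replace the errors by their conditional expectations given the innovations within distance $d^*_{ij}/3$. The inequality of \citet{Davydov1968} bounds a covariance by a constant times the two $L^4$ norms and the square root of the strong mixing coefficient. That coefficient is at most the total variation bound in Assumption \ref{ass:dep}. Hence $|\Cov(\psi_i,\psi_j)|\le C\exp(-c\,d^*_{ij})$. Writing $\psi_\tau=\sum_{i\in\tau}\psi_i$, it follows that
\[
\Omega_n\le C,\qquad \Omega_n=N^{-1}\sum_\tau E\psi_\tau^2+o(1).
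\]

Return to independent tiles. Averaging also over the labels, the second moment of $\sqrt N(\PP_0\psi-\PP\psi)$ is at most $C(1-\pi_0)/\pi_0\to0$. This proves asymptotic linearity. Moreover, $N^{-2}\sum_\tau E\psi_\tau^4\le L/n$. Lyapunov's theorem and Assumption \ref{ass:var} show that $\sqrt N\,\PP\psi/\sqrt{\Omega_n}$ is asymptotically standard normal. Chebyshev's inequality gives
\begin{equation}\label{eq:oraclevar}
(N\pi_0)^{-1}\sum_{\tau\subset\mathcal I_0}\psi_\tau^2=\Omega_n+o_p(1).
\end{equation}

For $i\in\mathcal I_0$ and $\delta_v=\widehat v-v^\circ$,
\[
\widehat\psi_i-\psi_i^\circ=(F_i\delta_v)'\epsilon_i-(F_iv^\circ)'B_i\delta-(F_i\delta_v)'B_i\delta.
\]
The vectors $\delta$ and $\delta_v$ and batch $0$ are independent. By \eqref{eq:envelope}, the first two terms have second moments at most $CE(\|\delta_v\|^2+\|\delta\|^2)\le L(J_n/n+a_1^2+a_2^2)$.

For the third term, Lemma \ref{lem:product} supplies $\Sigma_1$ and $\Sigma_2$ with $\tr\Sigma_j\le La_j^2$. Conditioning on batch $0$ bounds the second moment by
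\[
CE\big[\{LJ_n/n+\tr(F_i\Sigma_2F_i')\}\{LJ_n/n+\tr(\Phi_i\Sigma_1\Phi_i')\}\big].
\]
By \eqref{eq:envelope}, the trace involving $\Sigma_j$ has mean at most $La_j^2$ and is bounded by $LJ_na_j^2$. The display is thus at most $L(J_n/n+J_na_1^2a_2^2)\le LJ_n/n$.

With \eqref{eq:oracle}, this gives $E(\widehat\psi_i-\psi_i)^2\le LJ_n/n$. Tiles have at most $L$ units, so
\[
N^{-1}\sum_{\tau\subset\mathcal I_0}\Big\{\sum_{i\in\tau}(\widehat\psi_i-\psi_i)\Big\}^2=o_p(1).
\]
The Cauchy--Schwarz inequality and \eqref{eq:oraclevar} give $\widehat\Omega-\Omega_n=o_p(1)$.

The sequence $x_n$ was arbitrary, so the vector statements follow by polarization and the Cram\'er--Wold device. The sequence $P_n$ was also arbitrary, which gives uniform coverage. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:primitive}}\label{app:primitive}

\noindent\textbf{Proof idea.}
Condition on $(Z_k,U_k)$ over a large but fixed neighborhood. The relevant block of the spatial multiplier is then almost determined, while the regressors still vary independently. Smoothness follows by applying Lemma \ref{lem:grid} to the multiplier.

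\medskip
Let $\mathcal B_i$ consist of $i$ and the units reachable from it in at most $r$ steps of the support. The constant $r\ge1$ is chosen below. Degrees are bounded, so these rooted directed graphs have a bounded number of isomorphism types. Let $\mathcal I$ contain the units of the most frequent type, and list the members of $\mathcal B_i$ in a consistent order. Take
\[
\zeta_i(m)=(Z_k,U_k(m))_{k\in\mathcal B_i},\qquad H_i=(X_{j_1}',\ldots,X_{j_d}',X_i',1)',
\]
and let $\mathcal Z$ be the product of copies of $\mathcal Z_1$. This lengthens the control index, as Section \ref{sec:linear} permits. Since $h_0$ is smooth, $\alpha_h$ can be increased so that Assumption \ref{ass:smooth} still holds. By (iii), $\zeta_i(m)$ has a bounded density on $\mathcal Z$. At $m_0$ this density is common to all $i\in\mathcal I$ and bounded below.

\paragraph{Design smoothness.}
Let $S=(I-\rho_0W)^{-1}$. In the definition of $M_{i,m}$, condition (ii) allows me to replace $Y_j$ by
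\[
E[Y_j\mid\mathcal D]=\sum_kS_{jk}\{X_k'\beta_0+h_0(C_{k0})\}.
\]
Replacing $U_k$ by $U_k(m)$ for $k\in\mathcal B_i$ changes this expression by $O(n^{-\mu})$. After both replacements, $H_ib_i'$ is a bounded function $G_i(z,x,o)$ that does not depend on $m$. Its arguments are $z=\zeta_i(m)$, the regressors $x$ in $\mathcal B_i$, and the design variables $o=(V_k,U_k)_{k\notin\mathcal B_i}$. By independence,
\[
M_{i,m}(z)=E_o\int G_i(z,x,o)\prod_{k\in\mathcal B_i}f_m(z_k,x_k)\,dx+O(n^{-\mu}),
\]
where $z_k$ is the block of $z$ belonging to unit $k$. There is no remainder at $m_0$. Thus $\|M_{i,m}-M_{i,m_0}\|_\infty\le Cn^{-1/4}$.

Now fix $x$ and $o$. Only a bounded number of entries of $W$ depend on $z$. By the proof of Lemma \ref{lem:grid}(v), each lies in $\mathcal S^s$ for all $s<\alpha/d_R$. Hence so does $\rho_0W$ in the row-sum norm, and by part (iv) so does $S$. The vector with entries $X_k'\beta_0+h_0(C_{k0})$ is bounded in the maximum norm. It has a bounded number of nonconstant entries, and these are smooth. The density factor is also smooth.

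Since $\alpha/d_R>1/4$, part (iii) of the lemma places the integrand in $\mathcal S^{1/4}$, uniformly in $(i,x,o,n)$. The approximants constructed in Appendix \ref{app:grid} are measurable in $(x,o)$. Integrating them shows that $M_{i,m_0}\in\mathcal S^{1/4}$.

\paragraph{Rank.}
Write $\mathcal N=\mathcal N_i$, and let $\mathcal N^c$ be its complement. The inverse of the block $S_{\mathcal{NN}}$ is the Schur complement
\[
I-\rho_0W_{\mathcal{NN}}-\rho_0^2W_{\mathcal N\mathcal N^c}(I-\rho_0W_{\mathcal N^c\mathcal N^c})^{-1}W_{\mathcal N^c\mathcal N}.
\]
Its absolute row sums are at most $2+\bar C$. Hence $\sigma_{\min}(S_{\mathcal{NN}})\ge c_2$ for a constant $c_2>0$ that does not depend on $r$.

The partial sum $\sum_{k<r}\rho_0^k(W^k)_{\mathcal{NN}}$ is the same function of $\zeta_{i0}$ for all $i\in\mathcal I$. Choose $r$ so that it is always within $c_2/4$ of $S_{\mathcal{NN}}$. The average over $\mathcal I$ of $E[S_{\mathcal{NN}}\mid\zeta_{i0}=z]$ then has smallest singular value at least $c_2/2$.

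Fix $z$, and let $\bar M$ be the average of $M_{i,m_0}(z)$ over $\mathcal I$. Partition a vector $x=(x_Y',x_X',x_0)'$ conformably with $b_i$. Given $\zeta_{i0}=z$, each $X_k$ with $k\in\mathcal B_i$ is independent of $W$, the control terms, and the other regressors. Its conditional mean and its conditional variance $\Sigma_k$ depend only on $z_k$, and $\Sigma_k\succeq cI$ by (iii). Therefore
\[
\Cov(X_k,b_i'x\mid\zeta_{i0}=z)=\Sigma_k\Big\{\beta_0\sum_{j\in\mathcal N_i}x_{Y,j}E[S_{jk}\mid\zeta_{i0}=z]+\mathbf 1\{k=i\}x_X\Big\}.
\]
For $k=j_1,\ldots,j_d,i$, the vector $H_i$ contains both $X_k$ and a constant. The average of the left side over $\mathcal I$ thus has norm at most $C\|\bar Mx\|$. The choices $k=j_1,\ldots,j_d$ give $\|x_Y\|\le C\|\bar Mx\|$, because $\|\beta_0\|\ge1/\bar C$. The choice $k=i$ then gives the same bound for $x_X$. The constant instrument gives it for $x_0$. This proves the rank condition.

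\paragraph{Nondegeneracy.}
Conditioning on $\mathcal D$ and using (ii) gives $\Omega_n\succeq\bar C^{-1}\PP E[\phi_i^*\phi_i^{*\prime}]$. Also $\PP E[b_i\phi_i^{*\prime}]=\int M'\Gamma_0=\Upsilon$. For a unit vector $x$, the Cauchy--Schwarz inequality yields $1\le\|\Upsilon x\|^2\le C\,\PP E(x'\phi_i^*)^2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\noindent\textbf{Proof idea.}
A rapidly oscillating $g_0$ of amplitude $\varepsilon$ acts like independent noise in the weights. On a triple, the averaged reduced form is exactly that of an equal-weight model whose autoregressive coefficient differs by order $\varepsilon^2$. Only units with nearly equal characteristics can distinguish the two models.

\paragraph{The averaged reduced form.}
For $x\in\mathbb R^3$, let $W(x)$ have zero diagonal and off-diagonal entries $\exp(x_j)/\sum_{k\ne i}\exp(x_k)$. Put $S(x)=(I-W(x)/2)^{-1}$. The matrix $W(x)$ has eigenvalue one and trace zero, and direct calculation gives
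\[
\det W(x)=\frac14\prod_{i<j}\operatorname{sech}\frac{x_i-x_j}2.
\]
Its other two eigenvalues have sum $-1$ and product $\det W(x)$. Hence
\[
S(x)\mathbf 1=2\cdot\mathbf 1,\qquad \tr S(x)=2+\frac{10}{6+\det W(x)}.
\]

Let $\mathsf G\in\mathbb R^3$ have independent entries, each the cosine of a uniform angle. The matrix $\bar S=ES(\varepsilon\mathsf G)$ commutes with all permutation matrices. It thus has eigenvalue $2$ on $\mathbf 1$ and a single eigenvalue on $\mathbf 1^\perp$, which equals
\[
\bar\lambda=E\Big[\frac5{6+\det W(\varepsilon\mathsf G)}\Big].
\]
Near zero, $1/4-\det W(x)\asymp\sum_{i<j}(x_i-x_j)^2$. Therefore $\bar\lambda-4/5\asymp\varepsilon^2$. The eigenvalue of $W(0)$ on $\mathbf 1^\perp$ is $-1/2$, so
\begin{equation}\label{eq:alias}
\bar S=\beta_1(I-\rho_1W(0))^{-1},\qquad
\rho_1=\frac{4-2\bar\lambda}{4+\bar\lambda},\qquad \beta_1=2(1-\rho_1).
\end{equation}
In particular, $1/2-\rho_1\asymp\varepsilon^2$.

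\paragraph{The two hypotheses.}
Set $\delta=n^{-2/(4\alpha+d_R)}$ and $\varepsilon=c_0\delta^\alpha$ for a small constant $c_0$. Since $\alpha<d_R/4$, we have $n\delta^{d_R}\to0$. Below, $X$ and $Y$ denote the vectors of one triple, and $\mathsf u$ is a standard normal vector drawn independently for each triple.

Under $P_1$, let $Y=S(\varepsilon\mathsf G)X+\mathsf u$, with $\mathsf G$ drawn independently for each triple. By \eqref{eq:alias}, this is model \eqref{eq:model} with coefficients $(\rho_1,\beta_1)$, with $g_0=0$, and with
\[
\xi=(I-\rho_1W(0))[\{S(\varepsilon\mathsf G)-\bar S\}X+\mathsf u].
\]
These errors have conditional mean zero, bounded conditional fourth moments, and conditional variance bounded below. Hence $P_1\in\mathbf P_n^\triangle(\alpha)$.

For the second hypothesis, take a smooth function $\varphi$ that equals one on $[-\frac12,\frac12]^{d_R}$ and is supported in $(-1,1)^{d_R}$. Let $\mathsf t_k$, $k\in\mathbb Z^{d_R}$, be independent and uniform on $[0,2\pi]$. Define
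\[
g(z)=\varepsilon\cos\Big\{\sum_k\mathsf t_k\,\varphi(z/\delta-k)\Big\}.
\]
Derivatives of order $j$ are bounded by $C_j\varepsilon\delta^{-j}$ for every realization. For small $c_0$, the function $g$ therefore lies in the unit H\"older ball. At each $z$, at least one angle has coefficient one, so $g(z)/\varepsilon$ is the cosine of a uniform angle.

Given $g$, let $Y=S(g(Z_1),g(Z_2),g(Z_3))X+\mathsf u$ in each triple. This law belongs to $\mathbf P_n^\triangle(\alpha)$, with coefficients $(1/2,1)$ and errors $(I-W/2)\mathsf u$. Let $P_2$ be its mixture over the angles. The design has the same law under $P_1$ and $P_2$.

\paragraph{Distance between the hypotheses.}
Say that two units \emph{collide} if their values of $Z$ differ by less than $2\delta$ in every coordinate. Units that do not collide use disjoint sets of angles. The density of $Z_i$ is at most one, so the probability of a collision within some triple is at most $Cn\delta^{d_R}\to0$.

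Condition on a design with no such collision. Join two triples when they contain colliding units. Under both hypotheses, outcomes are independent across the connected components of this graph. On an isolated triple the two laws coincide.

Consider a component of $k\ge2$ triples, and subtract $S(0)X$ from the outcomes of each. Under either hypothesis, the result is a standard normal vector plus an independent random shift $\Delta$. Since $S$ is smooth and its arguments have mean zero and size at most $\varepsilon$,
\[
\|\Delta\|^2\le Ck\varepsilon^2,\qquad \|E\Delta\|^2\le Ck\varepsilon^4.
\]
Let $\widetilde\Delta$ be an independent copy of $\Delta$. If $Ck\varepsilon^2\le1$, the chi-squared divergence from the standard normal law is
\[
E\exp(\Delta'\widetilde\Delta)-1\le\|E\Delta\|^2+E(\Delta'\widetilde\Delta)^2\le Ck^2\varepsilon^4.
\]
Squared Hellinger distance is bounded by this divergence. By the triangle inequality, the squared Hellinger distance between the two hypotheses on the component is at most $Ck^2\varepsilon^4$. If $Ck\varepsilon^2>1$, the same bound holds trivially.

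Squared Hellinger distance is subadditive over independent components. The sum of $k^2$ over components with $k\ge2$ is at most twice the number of ordered pairs of distinct connected triples. A given sequence of $j+1$ distinct triples forms a path with probability at most $(C\delta^{d_R})^j$. The expected number of such pairs is thus at most
\[
\sum_{j\ge1}n^{j+1}(C\delta^{d_R})^j\le Cn^2\delta^{d_R}.
\]
Total variation is bounded by Hellinger distance. Jensen's inequality now gives
\[
\operatorname{TV}(P_1,P_2)\le o(1)+(Cn^2\delta^{d_R}\varepsilon^4)^{1/2}\le o(1)+Cc_0^2\le\frac12
\]
for small $c_0$ and large $n$.

Every test between $P_1$ and $P_2$ therefore has error probabilities summing to at least $1/2$. Apply this to the test that selects whichever of $\rho_1$ and $1/2$ is closer to $\widetilde\rho$. Under $P_1$, or under some law in the mixture $P_2$, the estimation error is at least $(1/2-\rho_1)/2$ with probability at least $1/4$. Finally, $1/2-\rho_1\asymp\varepsilon^2\asymp n^{-4\alpha/(4\alpha+d_R)}$. \hfill$\square$

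\end{document}
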